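# How Wide Should a Hashed Neural Net Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A HashedNet stores $B$ numbers per layer and spreads them over its weight matrices with a random hash function, so its width $k$ can grow at no cost in memory. We ask which width gives the most approximation power, and show that the answer is about one neuron per bucket. First, we prove that at this width a single random HashedNet approximates every pruned ReLU net with nearly $B$ weights per layer, whatever the pruning mask. One can lose polylogarithmic factors in size and depth, or a factor $B^\delta$ in size and a constant factor in depth. Next, we prove that more width does harm. At constant depth, no choice of real weights lets a HashedNet approximate even the identity map on substantially more than $\max\{B^2/k,\sqrt B\}$ inputs. The bound $B^2/k$ is tight for $B\le k\le B^{3/2}$ if each bias may be a scaled sum of a constant number of hashed weights.

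## 1 Introduction

Memory often decides whether a neural net can be deployed, and many methods have been designed to save it. Pruning keeps a few weights, in positions that may be chosen after training (Han et al., 2016). HashedNets (Chen et al., 2015) keep every connection, assign each one to one of $B$ buckets at random, and store one number per bucket. The assignment is made before any data are seen.

Hashing separates the size of a network from its memory. A square dense layer with $B$ parameters has width $\sqrt B$, whereas a hashed layer can have any width $k$. Chen et al. (2015) found that inflating the network helps, with the best results at a factor of 8 to 16. Lin, Song and Yang (2019) proved recovery guarantees for HashedNets, and approximation guarantees for a different scheme based on linear sketching. They also observed that, at high compression, HashedNets beat narrow and low-rank networks with the same memory. Their theorems do not say which functions a HashedNet can express, or what the extra width buys.

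This paper asks: *given $B$ buckets per layer, which width makes a HashedNet most powerful?* We measure power against pruning. The *capacity* of a HashedNet is the largest $s$ such that it can approximate, to any accuracy, every ReLU net of a given depth with $s$ nonzero weights per layer. Counting parameters, one cannot hope for much more than $s=B$.

We show that this limit is nearly reached at $k\approx B$ and nowhere else. At constant depth, and up to factors $B^\delta$ for any fixed $\delta>0$, our results are as follows.

| Width | Capacity |
|---|---|
| $k\le B$ | $k$ |
| $B\le k\le B^{3/2}$ | at most $B^2/k$, attained with slightly richer biases |
| $k\ge B^{3/2}$ | at most $\sqrt B$ |

**Approximation Power.** At width $k\approx B$, each bucket is used about $k$ times, so changing one parameter changes connections all over the layer. Even so, the network can imitate any sparse wiring. We give nonzero values to a few buckets, which produces a sparse random graph. This graph contains an induced subdivision of a fixed switching network. We give tiny values to other buckets, so that they matter only as biases, and use them to operate the switches. Section 3 states the result.

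**The Cost of Width.** A dense network never loses power by becoming wider, because extra neurons can be switched off. When $k\gg B$, a HashedNet has too few parameters to do this. We show that, whatever the weights, the signal spreads over the whole width within two layers. The output layer then collects noise that it cannot cancel. The proof assumes no bound on the size or precision of the weights. Section 4 states this result and a matching construction.

### 1.1 Related Works

**Hashing versus Pruning.** Experiments point both ways. Mostafa and Wang (2019) found that dynamic sparse training beats HashedNets, while Desai and Shrivastava (2023) found that random sharing beats several pruning methods at high compression. The latter paper is the closest theoretical comparison. It proves an advantage of sharing over random pruning for linear models. We treat deep nonlinear targets and all masks at once.

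**Approximation by Parameter-Reduced Networks.** The sketching guarantees of Lin et al. (2019) require inputs from a low-dimensional subspace or manifold. Ours hold on the whole cube. Zhang (2026) studies approximation rates when the weights are an affine image of a short vector. We know of no earlier result showing that width reduces the approximation power of a HashedNet.

**Universal Architectures.** Simulating all small circuits with one switching network goes back to Valiant (1976). Dao et al. (2020) use this idea to express sparse linear circuits by products of butterfly matrices. Those architectures are designed for routing and have independently adjustable switches, whereas a HashedNet has neither feature.

**Subnetworks of Random Networks.** Malach et al. (2020) and Gadhikar et al. (2023) find target networks inside random weights and random masks. Giannou et al. (2023) and Williams et al. (2025) tune only normalization parameters or biases, and the use of biases to silence neurons comes from this line of work. There, each edge or neuron has a control of its own. Our lower bound concerns what happens when the controls are shared.

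## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\phi(a)=a_+=\max\{a,0\}$ and $\log=\log_2$. The standard basis vectors are $e_1,e_2,\dots$. For a matrix $Z$, we denote its $j$-th row by $Z_j$, its spectral norm by $\|Z\|$ and its Frobenius norm by $\|Z\|_F$. We set $\langle Z,Z'\rangle=\operatorname{tr}(Z^\top Z')$. Vector norms are Euclidean unless marked otherwise. *With high probability* means with probability $1-O(1/k)$ over the hash functions.

We use the original model of Chen et al. (2015), which includes random signs and hashed biases.

**Definition 2.1 (HashedNet).** The layers $0,\dots,L$ have widths $k_0=n$, $k_1=\dots=k_{L-1}=k$ and $k_L=n'$. All buckets $h_\ell(i,j)\in[B]$ and signs $\xi_\ell(i,j)\in\{\pm1\}$ are independent and uniform. Given $w_1,\dots,w_L\in\mathbb R^B$ and an input $z_0=x$, let
$$a_{\ell,i}=\xi_\ell(i,0)\,w_{\ell,h_\ell(i,0)}+\sum_{j=1}^{k_{\ell-1}}\xi_\ell(i,j)\,w_{\ell,h_\ell(i,j)}\,z_{\ell-1,j},\qquad z_\ell=\phi(a_\ell).$$
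The output is $f(x)=a_L$.

**Definition 2.2 ($t$-bias HashedNet).** This is the same model with the first term replaced by $\beta_\ell\sum_{j=1}^t\xi_\ell(i,-j)\,w_{\ell,h_\ell(i,-j)}$, where $\beta_\ell>0$ is one extra parameter per layer.

**Fact 2.3.** *A 1-bias HashedNet with $\beta_1=1$ computes the same function as the HashedNet with weights $(\beta_\ell/\beta_{\ell+1})w_\ell$, where $\beta_{L+1}=1$.*

Indeed, by homogeneity of $\phi$, the second network has pre-activations $a_\ell/\beta_{\ell+1}$.

**Definition 2.4 (Sparse nets and universality).** Fix $n,n'\le s$ and $b\ge1$. The class $\mathcal S(s,d,b)$ consists of the ReLU nets $F:\mathbb R^n\to\mathbb R^{n'}$ with $d$ affine layers, each having at most $s$ neurons and at most $s$ nonzero weights. All weights and biases are multiples of $2^{-b}$ in $[-1,1]$.

A HashedNet with given hash functions is *universal* for this class if, for every $F$ in it and every $\epsilon>0$, some parameters give $\|f(x)-F(x)\|\le\epsilon$ for all $x\in[0,1]^n$.

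## 3 The Approximation Power of HashedNets

In this section we show that slightly more than one bucket per neuron is enough to match every pruning mask. An integer $D\ge2$ controls a trade-off between size and depth. For a sufficiently large absolute constant $C$, let
$$\tau=\lceil\log_Dk\rceil,\qquad\lambda=(bD\log(kd))^C.\tag{1}$$

**Theorem 3.1 (Hashing matches pruning).** *Suppose $k\ge\lambda s$ and $B\ge\lambda k$. For some depth $L=O(d\tau^3)$, the HashedNet is universal for $\mathcal S(s,d,b)$ with high probability. The weights of each layer can be taken from a set of $O(2^b)$ numbers that depends only on $\epsilon$ and the size parameters.*

For $D=2$, the number of buckets is $s\cdot\operatorname{poly}(b,\log(sd))$, and each holds $O(b)$ bits. For $D$ a small power of $s$, the depth is $O(d)$. The proof is in Appendix A. It also works when all signs $\xi_\ell(i,j)$ equal $1$.

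The main difficulty is that biases collide, so some neurons cannot be switched off. We route around these neurons. We also show that they form no long path, so any signal that reaches them dies before the output.

**Remark 3.2.** After scaling and rounding, the narrow nets, low-rank nets and sketched nets compared by Lin et al. (2019) are all sparse nets, where $s$ counts their parameters and the nonzeros of the sketch. Theorem 3.1 therefore covers them.

The converse fails. If the first linear map of a network has a kernel vector $u$ with $\|u\|_\infty=1$, then the inputs $u_+$ and $(-u)_+$ give the same output. The error on the identity map is then at least $1/2$. Thus those three schemes need $n^2$ parameters for the identity on $[0,1]^n$, while a HashedNet needs only $n\operatorname{polylog}n$.

## 4 The Cost of Width

We now let the width exceed the number of buckets. Section 4.1 gives the lower bound, Section 4.2 gives a matching construction, and Section 4.3 combines the results.

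### 4.1 Lower Bound

**Theorem 4.1 (Wide HashedNets cannot copy their input).** *Let $L\ge3$, $n=n'\le k$ and $\Lambda=(\log k)^{CL}$, where $C$ is a sufficiently large absolute constant. Suppose*
$$\Lambda B\le\min\{\sqrt{nk},\,n^2\}.\tag{2}$$
*Then with high probability, every choice of real weights satisfies*
$$\max_{x\in\{0,e_1,\dots,e_n\}}\|f(x)-x\|\ \ge\ \min\Big\{\frac14,\ \frac1\Lambda\sqrt{\frac{n^2k}{B^3}}\Big\}.$$
*The same holds for $t$-bias HashedNets, for every $t$.*

Under (2), the second term in the minimum is at least $n^{-1/2}$. The error is at least $1/4$ once $\Lambda^2B^3\le n^2k$.

For example, take $B=n^{1.1}$. At width $n^{1.05}$, some constant depth approximates the identity to any accuracy. At width $n^{1.4}$, every constant depth $L\ge3$ has error at least $1/4$.

The proof is in Appendix B. It follows the matrix whose columns are $z_\ell(e_r)-z_\ell(0)$. Since $\phi(a)=(a+|a|)/2$, each layer passes on half of the linear signal. The random signs prevent the other half from cancelling it. The matrix therefore keeps many large singular values while its mass spreads over the rows. A small-ball estimate then shows that the output layer cannot map it close to a multiple of the identity.

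### 4.2 Matching Upper Bound

**Theorem 4.2.** *Define $\tau$ and $\lambda$ by (1), and let $t=\lceil4\log_D(kd)\rceil$. Suppose $\lambda s\le k\le s^3$ and $B\ge\lambda\sqrt{sk}$. For some depth $L=O(d\tau^3)$, the $t$-bias HashedNet is universal for $\mathcal S(s,d,b)$ with high probability.*

The construction explains the threshold. Even one nonzero bucket sends each of $s$ signals to about $k/B$ neurons. To control these $sk/B$ neurons individually, it uses that many buckets, which requires $B^2\ge sk$. The proof is in Appendix A.

### 4.3 The Optimal Width

**Corollary 4.3.** *Fix $d$, $\sigma>0$ and $0<\kappa<3/2$. Let $B\to\infty$ with $k=\lceil B^\kappa\rceil$, $n=n'=s=\lceil B^\sigma\rceil$ and $b\le\operatorname{polylog}B$. The following hold with high probability.*

*(I) If $\sigma>\min\{\kappa,2-\kappa\}$, then for every constant depth $L\ge3$, neither model is universal for $\mathcal S(s,d,b)$.*

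*(II) If $\sigma<\min\{\kappa,2-\kappa\}$, then universality holds at some constant depth. It holds for HashedNets when $\kappa<1$, and for $O(1)$-bias HashedNets when $\kappa\ge1$.*

*Proof.* The class contains the identity on the cube. Part (I) follows from Remark 3.2 if $\sigma>\kappa$, and from Theorem 4.1 otherwise.

For (II), take $D=\lceil B^\delta\rceil$ with $\delta$ small, so that $\tau,t=O(1)$ and $\lambda=B^{C\delta+o(1)}$. If $\kappa<1$, apply Theorem 3.1. If $\kappa\ge1$, enlarge the class to have size exponent between $\max\{\sigma,\kappa/3\}$ and $2-\kappa$, and apply Theorem 4.2. ∎

## 5 Conclusion

We have shown that (i) a HashedNet with about one neuron per bucket nearly matches the best pruned network with the same memory, and (ii) at constant depth, any polynomial departure from this width costs a polynomial factor in capacity. Both statements hold in the original model.

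Some questions remain. We prove that $B^2/k$ is attained only in the $t$-bias model. The lower bound uses the random signs and has no content beyond depth $O(\log k/\log\log k)$. We assume fully random hash functions. Finally, our constructions use weights of very different magnitudes, and we do not claim that gradient descent finds them.

# Appendix

## A Universality

We prove Theorem 3.1 (the *narrow case*) and Theorem 4.2 (the *wide case*) together, until the last step.

### A.1 Preliminaries

**Theorem A.1 (Beneš, 1965).** *Every permutation of $[D]^r$ is a composition of $2r-1$ permutations that change only coordinate $1,2,\dots,r,\dots,2,1$, respectively.*

**Theorem A.2 (Frankston et al., 2021, Theorem 1.1, in terms of spread measures).** *There is an absolute constant $K_0$ with the following property. Let $E$ be a random $N$-element subset of a finite set, where $N\ge2$. Suppose $\Pr[S\subseteq E]\le\eta^{|S|}$ for all $S$. If each element is kept independently with probability at least $K_0\eta\log N$, then the kept set contains a possible value of $E$ with probability at least $1/2$.*

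We also use the Chernoff bound $\Pr[X\ge2\,\mathbb EX+g]\le2^{-g}$ for binomial $X$. Define
$$\mathcal A=\{\pm2^{-j}:0\le j\le b\},\qquad g=4bD\lceil\log(kd)\rceil.$$
Then $D|\mathcal A|\le g$, $\tau+1\le g$, $t\le g$ and $2^{-g}\le(kd)^{-8}$. Since $C$ is large, $k$ and $g$ exceed any given constant and $\lambda\ge g^{25}$. The depth will satisfy $L\le kd$, so events of probability $2^{-g}$ can be excluded for all neurons at once.

### A.2 A Fixed Host Network

A *subnetwork* of a layered weighted multigraph is the ReLU net obtained by keeping some of its edges and giving biases to its hidden vertices. The output vertices are linear and have no bias.

**Lemma A.3.** *There is a layered multigraph $H$ with weights in $\mathcal A$ such that every $F\in\mathcal S(s,d,b)$ agrees on $[0,1]^n$ with a subnetwork of $H$. The biases used are multiples of $2^{-b}$ in $[-1,1]$. The graph has depth between $6$ and $O(d\tau^2)$, at most $sg^3$ vertices and edges per level, and in-degrees and out-degrees at most $g$.*

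*Proof.* We first reduce the degrees of $F$. Consider a layer $z\mapsto\phi(Az+c)$ with $z\ge0$.

1. Using $D$-ary trees of depth $\tau$, make one copy of $z_j$ for each nonzero $A_{ij}$.
2. Multiply that copy by $|A_{ij}|$.
3. Using trees of the same kind, add the positive terms of row $i$ into $S_i^+$ and the negative terms into $S_i^-$.
4. Compute $\phi(S_i^+-S_i^-+c_i)$.

All intermediate values are nonnegative, so $\phi$ does not alter them. For the output layer, use $a=\phi(a)-\phi(-a)$. The resulting net has depth $d(2\tau+2)+1$, width at most $2s$, degrees at most $D$, and no output bias.

Let $r$ be minimal with $D^{r-1}\ge2s$. Then $D^r\le2sD^2\le k$, so $r\le\tau$. Each level of $H$ is a copy of $[D]^r$. A *step in coordinate $i$* joins every two strings that agree outside coordinate $i$, by one edge of each weight in $\mathcal A$. A subset of these parallel edges realizes any multiple of $2^{-b}$ in $[-1,1]$. A *period* consists of steps in coordinates $1,\dots,r,\dots,1$. A *block* consists of $D$ strings that differ only in coordinate $1$.

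Store the $i$-th neuron of a layer at the first vertex of the $i$-th block. Three periods simulate one layer of the reduced net. The first copies each neuron across its block. The second, by Theorem A.1, moves the inputs of the $i$-th new neuron into block $i$. The third combines them in its last step. Finally, delete all vertices of the first and last levels of $H$ except the inputs and outputs. ∎

### A.3 Finding the Host Inside the Hash

**Main buckets.** Let $q=\lceil g^7B/k\rceil$. In each layer, choose $q$ *main buckets* for every $\alpha\in\mathcal A$ and give them the value $\alpha$. Give all other buckets the value $0$, and call the resulting vector $w_\ell^0$. Let $p=q/B$ and $\bar p=|\mathcal A|p$. In both cases,
$$p\ge g^7/k,\qquad\bar p\le g^8(1/k+1/B),\qquad s\bar p\le2g^8/\lambda.\tag{3}$$
In particular, at most $B/4$ buckets are main.

In the narrow case, choose the main buckets to avoid every bucket used by a bias in that layer. In the wide case, do so in layer $L$, and fix the main buckets of the other layers in advance. This is possible because the biases to be avoided use at most $B/4$ buckets.

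Under $w_\ell^0$, the non-bias entries are independent of each other and of the bias hashes. Each equals a given $\alpha\in\mathcal A$ with probability $p$, and is $0$ with probability $1-\bar p$. We call the nonzero entries *edges*, and speak of parents and children accordingly.

**Copies and bad neurons.** A *copy* of input $j$ is a neuron of layer 1 whose only parent is $j$, with weight $1$. Each neuron is such a copy with probability at least $p/2$. We will select one copy of each input. The sets $X_\ell$ of *bad* neurons are defined as follows, with $X_0=X_L=\emptyset$.

- *Narrow case.* $X_1$ consists of the neurons with a parent, other than the selected copies. For $2\le\ell<L$, $X_\ell$ consists of the neurons whose bias bucket is also used by another bias in that layer.
- *Wide case.* For $1\le\ell<L$, $X_\ell$ consists of the neurons whose bias uses a main bucket. The copies are selected outside $X_1$.

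The following hold with high probability. In the narrow case, $|X_1|\le3sk\bar p$. The number of repeated bias buckets in a layer is dominated by $\mathrm{Bin}(k,k/B)$, so $|X_\ell|\le4k/\lambda+2g$ for $\ell\ge2$. In the wide case, $k/B\le\sqrt{k/s}\le s$, so
$$|X_\ell|\le3gk\bar p\le sg^{10}.\tag{4}$$
Combining these bounds with (3), we get in both cases
$$\bar p\,|X_\ell|\le1/g.\tag{5}$$
In particular $|X_\ell|\le k/g^8$. A given input fails to have an available copy with probability at most $e^{-kp/4}$, so all the copies exist with high probability.

Let $T=\tau+1$ and $L=1+T\cdot\operatorname{depth}(H)=O(d\tau^3)$.

**Lemma A.4 (Induced subdivision).** *With high probability, there are sets $U_1,\dots,U_L$ of neurons that are not bad, each of size at most $m=sg^4$, such that:*

*(a) $U_1$ is the set of selected copies and $U_L$ is the set of outputs. The graph induced on $U_1\cup\dots\cup U_L$ is $H$, with each edge of weight $\alpha$ replaced by a path of length $T$ with weights $1,\dots,1,\alpha$.*

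*(b) For $2\le\ell<L$, no neuron of $U_\ell$ has a bad parent or a bad child.*

*(c) No path passes through all of $X_2,\dots,X_{L-1}$.*

*Proof.* Condition on the bias hashes and on layer 1. By (5), the expected number of paths in (c) is at most $kg^{-(L-3)}\le1/k$. This proves (c).

Now reveal all entries that have a bad endpoint. Call a neuron in layers $2,\dots,L-1$ *good* if it is not bad and has no bad neighbor. By (5) and the Chernoff bound, each of these layers has at least $k/2$ good neurons. The entries between selected copies, good neurons and outputs remain unrevealed.

Put the levels of $H$ in layers $1,1+T,\dots,L$, using arbitrary good neurons for its hidden vertices. We call these neurons *host vertices*. In every other layer, split the good neurons into classes indexed by $\mathcal A$, each of size at least $k/g$.

A *placement* gives each edge of $H$, of weight $\alpha$, a list of $g$ potential paths between its endpoints whose interior vertices lie in class $\alpha$. All interior vertices in a placement must be distinct. At most $m$ paths cross each layer. The *desired value* of an entry from class $\alpha$ to a host vertex is $\alpha$, and that of any other entry is $1$. A placement is *present* if all its entries have their desired values.

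*Step 1: some placement is present.* Let $E$ be the set of entries of a uniformly random placement. Fix a set $S$ contained in some placement, and cut it at the host vertices into segments. If $S\subseteq E$, then each segment lies on one of the paths.

Take a union bound over the choices of these paths. Given the previous assignments, a specified interior vertex lands on a specified neuron with probability at most $1/(k/g-m)\le2g/k$. A segment with $j$ entries therefore contributes at most the following factor.

- If it contains no host vertex, $m(2g/k)^{j+1}\le(2g/k)^j$.
- If it contains one, $g^2(2g/k)^j$.
- If it contains two, then $j=T$, and the factor is $g^2(2g/k)^{T-1}\le g^2(2gD/k)^T$, because $k\le D^T$.

Hence $\Pr[S\subseteq E]\le(g^4/k)^{|S|}$.

Entries have their desired values independently with probability $p\ge g^7/k$. This random set dominates the union of $\lceil\log k\rceil$ independent sets of density $K_0(g^4/k)\log|E|$. By Theorem A.2, some placement is present with probability at least $1-1/k$.

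*Step 2: removing unwanted edges.* Order the placements in advance, and condition on a particular one being the first that is present. A *stray* is an edge that joins two of its neurons but does not belong to it.

Order the states of an entry as zero, then nonzero but not desired, then desired. On the entries outside the placement, we have conditioned on a decreasing event, namely that no earlier placement is present. By Harris's inequality, any $j$ of these entries are all edges with conditional probability at most $\bar p^{\,j}$.

Call a path *spoiled* if a stray touches its interior. If all $g$ paths for one edge of $H$ are spoiled, then at least $g/2$ strays touch their interiors. There are at most $2gTm\le2g^2m$ candidates for these strays. The probability is thus at most
$$(2g^2m\bar p)^{g/2}\le(4g^{14}/\lambda)^{g/2}\le2^{-g},$$
where the first step uses (3) and the second uses $\lambda\ge g^{25}$.

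So with high probability each edge of $H$ has an unspoiled path. Keep one such path for each edge, together with all host vertices. Since $T\ge2$, no stray joins two host vertices. This gives (a). Part (b) holds because we used only good neurons. ∎

Given a target $F$, take its subnetwork from Lemma A.3. Let $A_\ell\subseteq U_\ell$ consist of the host vertices and the vertices on the paths of the kept edges. Let $A_0=U_0$ be the inputs. The *intended bias* of a host vertex is its bias in the subnetwork, and that of any other vertex is $0$. By (a), the net induced on $A_0,\dots,A_L$ with the intended biases computes $F$.

### A.4 Proof of Theorem 3.1

Consider the network with the edges above and the following biases. For $2\le\ell<L$, the neurons of $A_\ell$ have their intended biases, and the neurons outside $A_\ell\cup X_\ell$ have bias $-(2k)^L$. All other biases are zero.

The activations in layer $\ell$ are at most $(2k)^\ell$, so every neuron outside $A_\ell\cup X_\ell$ outputs $0$. In layer 1 this holds because such a neuron has no parent. By Lemma A.4(b), the neurons of $A_\ell$ compute their intended values for all $\ell<L$.

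By the same property, a neuron of $X_\ell$ with $\ell\ge3$ has no parent in $A_{\ell-1}$. It can therefore be nonzero only if it has a nonzero parent in $X_{\ell-1}$. By (c), all of $X_{L-1}$ outputs $0$. Thus this network computes $F$.

It remains to realize the biases. Every neuron that needs a nonzero bias has a bias bucket that is not main and is used by no other bias. Let $u_\ell\in\mathbb R^B$ hold the required bias in that bucket, multiplied by the corresponding sign, and let it be zero elsewhere. In particular, $u_1=u_L=0$. In the 1-bias model, take
$$w_\ell=w_\ell^0+u_\ell/\beta,\qquad\beta_1=1,\qquad\beta_2=\dots=\beta_L=\beta.$$
The biases are exactly as required. As $\beta\to\infty$, all other entries converge to their values under $w_\ell^0$. Hence $f\to F$ uniformly on the cube, and Fact 2.3 turns this network into a HashedNet.

There are finitely many targets and hash functions, so one $\beta$ serves all of them for a given $\epsilon$. Each layer then uses a fixed set of $O(2^b)$ values. ∎

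### A.5 Proof of Theorem 4.2

We can no longer silence every neuron, so we silence only those that might receive a signal. Let $N_\ell$ consist of $U_\ell$ and the children of $U_{\ell-1}\cup X_{\ell-1}$, with the bad neurons removed. With high probability each neuron has at most $3k\bar p$ children. Then
$$|N_\ell|\le4sg^{10}k\bar p\le4g^{18}(s+sk/B)\le8g^{18}B/\lambda,$$
where the first step uses (4), the second uses (3), and the third uses $B\ge\lambda\sqrt{sk}$.

We store the biases of $N_\ell$ as in a Bloomier filter (Chazelle et al., 2004).

**Claim A.5.** *With high probability, every neuron of $N_\ell$ has a private bucket, meaning one that occurs exactly once among all bias entries of $N_\ell$.*

*Proof.* The sets $N_\ell$ are determined by the edges and the bad sets. Given these, the bias entries of $N_\ell$ are independent and uniform over at least $B/2$ buckets.

Fix a neuron and reveal its $t$ entries last. If it has no private bucket, then at least $t/2$ of them land in buckets already seen. This has probability at most $2^t(2t|N_\ell|/B)^{t/2}\le D^{-t}\le(kd)^{-4}$. A union bound finishes the proof. ∎

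No bias of $N_\ell$ uses a main bucket. By taking $w_\ell=w_\ell^0+u_\ell/\beta_\ell$, with $u_\ell$ supported on private buckets, we can therefore give $N_\ell$ any biases we like. They do not depend on $\beta_\ell$.

Let $J_\ell=X_\ell$ for $\ell\le2$. For $\ell\ge3$, let $J_\ell$ consist of the neurons of $X_\ell$ with a parent in $J_{\ell-1}$. By Lemma A.4(c), $J_{L-1}=\emptyset$.

**Claim A.6.** *For each $\ell$ and $\delta>0$, the first $\ell$ layers can be set so that the following holds on the cube. Every neuron of $A_\ell$ is within $\delta$ of its intended value, and every neuron outside $A_\ell\cup J_\ell$ varies by at most $\delta$.*

*Proof.* The case $\ell=0$ is trivial. For $\ell\ge1$, set the earlier layers with tolerance $\delta/(2k)$, and first consider only the edges of layer $\ell$.

- A neuron of $A_\ell$ has no parent in $J_{\ell-1}$, by Lemma A.4(b) and (c). Its input therefore equals the intended input plus a constant, up to an error of $\delta/2$. Give it the intended bias minus that constant.
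- Give each neuron of $N_\ell\setminus A_\ell$ a bias negative enough to silence it.
- Any other neuron outside $J_\ell$ has no parent in $A_{\ell-1}\cup J_{\ell-1}$. If it is not bad, this follows from the definition of $N_\ell$. If it is bad, then $\ell\ge3$, and this follows from (b) and the definition of $J_\ell$. So it varies by at most $\delta/2$, whatever its bias.

These choices fix $u_\ell$. The earlier activations are fixed bounded functions. For large $\beta_\ell$, the term $u_\ell/\beta_\ell$ thus contributes at most $\delta/4$ to each neuron through the non-bias entries. ∎

Taking $\ell=L$ and $\delta=\epsilon/\sqrt{n'}$ proves Theorem 4.2. ∎

## B Lower Bound

### B.1 Preliminaries

It suffices to treat the $t$-bias model. We may assume that $k$ is large. Let
$$\rho=k/B,\qquad K=\log^3k,\qquad P=C_0BL^2\log k,$$
where $C_0$ is a large absolute constant. In this appendix, $\lesssim$ and $\gtrsim$ hide factors $K^{O(L)}$ whose exponents do not depend on the constant $C$ in $\Lambda$. By taking $C$ large, we can make each such factor smaller than any fixed positive power of $\Lambda$. We have $P\lesssim B$, and (2) gives
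$$\rho\ge\Lambda,\qquad\frac{B(B+n)}{nk}\le\frac2\Lambda,\qquad\min\{n^2,\,n\rho\}\ge\Lambda B.\tag{6}$$
In particular, $K^L\le k$ and $P\le k$.

If some $w_\ell$ is zero, then $f$ is constant and its error is at least $1/2$. Otherwise, we rescale the layers and absorb the changes into the $\beta_\ell$. This expresses $f$ as $1/\alpha$ times a *normalized* net, for some $\alpha>0$. The normalized net has non-bias matrices
$$(W_\ell)_{ij}=\sqrt{B/k_\ell}\;\xi_\ell(i,j)\,w_{\ell,h_\ell(i,j)},\qquad\|w_\ell\|=1.$$
Below, "all parameters" means all unit vectors $w_\ell$ and all $\beta_\ell>0$. We write $V=W_L$.

For $\ell<L$, let $Y_\ell$ and $G_\ell$ be the matrices whose $r$-th columns are, in the normalized net,
$$z_\ell(e_r)-z_\ell(0)\qquad\text{and}\qquad|a_\ell(e_r)|-|a_\ell(0)|.$$
Let $Q_\ell=W_\ell\cdots W_1$, and note that $Y_0=Q_0=I$. Then
$$Y_\ell=\tfrac12(W_\ell Y_{\ell-1}+G_\ell),\qquad|Y_\ell|,\,|G_\ell|\le|W_\ell Y_{\ell-1}|\ \text{ entrywise}.\tag{7}$$

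By (2) and Chernoff bounds, the following hold with high probability.

- **(H1)** For $\ell<L$, each bucket occurs $(1\pm\Lambda^{-1/3})\rho$ times in each column of $W_\ell$. For $2\le\ell<L$, it occurs at most $2\rho$ times in each row.
- **(H2)** Each bucket occurs $O(\log k+n/B)$ times in each row of $W_1$ and in each column of $V$.
- **(H3)** For all $i,p,p'$, at most $4\rho n/B$ pairs $(j,r)$ satisfy $h_2(i,j)=p$ and $h_1(j,r)=p'$.

For (H3), condition on $h_2$. The count is then binomial with mean at most $2\rho n/B$, and $\rho n/B\ge\Lambda^2$.

We fix $h_1,\dots,h_{L-1}$ with these properties and reveal the signs layer by layer.

**Lemma B.1 (Spectral norm).** *With high probability, $\|W_\ell\|\le K$ for all $\ell<L$ and all unit vectors $w_\ell$.*

*Proof.* We reduce to vectors with entries in $\{0,\pm1\}$, in the spirit of Bilu and Linial (2006). Let $y,z,w$ be such vectors, with support sizes $r_1,r_2,r_3$, and let $r$ be the largest of these. By (H1) and (H2), the number of nonzero terms in
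$$\sum_{i,j}\xi_\ell(i,j)\,y_iz_jw_{h_\ell(i,j)}$$
is $O(\min\{r_1r_2,\rho r_1r_3,\rho r_2r_3\})=O(\rho r_1r_2r_3/r)$.

There are at most $(2k+1)^{3r}$ triples for each $r$. By Hoeffding's inequality and a union bound, all these sums are $O(\sqrt{\rho r_1r_2r_3\log k})$.

A unit vector with sorted magnitudes $x_1^*\ge x_2^*\ge\cdots$ is a combination of normalized $\{0,\pm1\}$ vectors with total coefficient $\sum_jx_j^*(\sqrt j-\sqrt{j-1})=O(\sqrt{\log k})$. Applying this to all three arguments gives $\|W_\ell\|=O(\log^2k)$. ∎

By (7), it follows that $\|Q_\ell\|\le K^\ell$, and that each column of $Y_\ell$ and $G_\ell$ has norm at most $K^\ell$.

The next lemma handles unbounded biases. It uses the bound of Warren (1968): $M$ polynomials of degree at most $r$ in $N$ variables have at most $(O(Mr))^N$ sign patterns in $\{-,0,+\}^M$. The layerwise counting follows Bartlett et al. (1998).

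**Lemma B.2 (Net).** *Fix the signs of the first $\ell<L$ layers so that Lemma B.1 holds for them. The parameters can be split into at most $e^P$ cells, on each of which every entry of $w_1,\dots,w_L,Y_\ell,G_\ell,Q_\ell$ varies by at most $k^{-20}$.*

*Proof.* There are $N=L(B+1)$ parameters. Once the signs of all earlier pre-activations at $0,e_1,\dots,e_n$ are fixed, the $k(n+1)$ pre-activations of the next layer are polynomials of degree at most $L+1$. Refining by their signs, layer by layer, gives $k^{O(NL)}$ cells.

On each cell, the listed entries are polynomials with values in $[-k,k]$. Comparing each of them with a grid of spacing $k^{-20}$ multiplies the number of cells by $k^{O(N)}$. ∎

We will prove each estimate for one representative of each cell, with failure probability $O(e^{-2P})$, and take a union bound. Moving within a cell changes the matrices and inner products in question by at most $k^{-10}$, which all our estimates can absorb.

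### B.2 The Signal Spreads

**Definition B.3.** A matrix $Z$ is *$\theta$-flat* if $\sum_j(\|Z_j\|-\sqrt\theta)_+^2\le P\theta$.

Equivalently, $Z=Z^\circ+E$, where every row of $Z^\circ$ has squared norm at most $\theta$ and $\|E\|_F^2\le P\theta$. Call a row *heavy* if its squared norm exceeds $4\theta$. A $\theta$-flat matrix has at most $P$ heavy rows, and their squared norms sum to at most $4P\theta$.

Let $Z_\ell=[\,Y_\ell\ \ Q_\ell\,]$ and $R_\ell=W_\ell Z_{\ell-1}$. By (7), if $R_\ell$ is $\theta$-flat then so are $Z_\ell$ and $Y_\ell$. Set
$$\theta_1=K(B+n)/k,\qquad\theta_\ell=K^{3\ell}n/k\quad(\ell\ge2).$$

**Lemma B.4.** *With high probability, for all parameters and all $1\le\ell<L$, the matrix $R_\ell$ is $\theta_\ell$-flat and*
$$|\langle W_\ell Y_{\ell-1},Q_\ell\rangle-\langle Y_{\ell-1},Q_{\ell-1}\rangle|\le\Lambda^{-1/4}n.$$

*Proof.* For $\ell=1$, flatness follows from (H2) and the inequality from (H1).

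Let $\ell\ge2$, and fix a representative from Lemma B.2 for the first $\ell-1$ layers. Write $Z_{\ell-1}=Z^\circ+E$. For $\ell\ge3$ use the decomposition from Definition B.3, and for $\ell=2$ take $E=0$.

The rows $S_i$ of $W_\ell Z^\circ$ are independent sums of vectors with random signs. Their second moments are
$$\mathbb E\|S_i\|^2=\rho^{-1}\sum_jw_{\ell,h_\ell(i,j)}^2\|Z_j^\circ\|^2.$$
For $\ell\ge3$, this is at most $2\theta_{\ell-1}$ by (H1). For $\ell=2$,
$$\mathbb E\|S_i\|^2\le2\rho^{-2}\sum_{j,r}w_{2,h_2(i,j)}^2\,w_{1,h_1(j,r)}^2\le2\rho^{-2}\cdot\frac{4\rho n}B=\frac{8n}k,$$
where the first step uses (7) and the second uses (H3). Denote the relevant bound by $\sigma^2$, so that $\sigma^2\lesssim n/k$.

*Flatness.* Let $\zeta$ be a standard Gaussian vector and let $\Sigma_i$ be the covariance of $S_i$. Then
$$\mathbb Ee^{\|S_i\|^2/(4\sigma^2)}=\mathbb Ee^{\langle\zeta,S_i\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{\zeta^\top\Sigma_i\zeta/(4\sigma^2)}\le\sqrt2,\tag{8}$$
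where the second step uses $\cosh x\le e^{x^2/2}$ and the third uses $\operatorname{tr}\Sigma_i\le\sigma^2$.

Thus $\mathbb E\exp\big((\|S_i\|^2/(4\sigma^2)-\ln k)_+\big)\le1+\sqrt2/k$. By independence and Markov's inequality, with failure probability $O(e^{-2P})$,
$$\sum_i(\|S_i\|^2-4\sigma^2\ln k)_+\le8\sigma^2P.$$
So $W_\ell Z^\circ$ is $(4\sigma^2\ln k)$-flat. This suffices for $\ell=2$. For $\ell\ge3$, we add $W_\ell E$, whose squared Frobenius norm is at most $K^2P\theta_{\ell-1}$. The sum is $O(K^2\theta_{\ell-1})$-flat, and hence $\theta_\ell$-flat.

*Inner product.* Write $Z^\circ=[\,Y^\circ\ \ Q^\circ\,]$. By (H1),
$$\mathbb E\langle W_\ell Y^\circ,W_\ell Q^\circ\rangle=\sum_j(1\pm\Lambda^{-1/3})\langle Y_j^\circ,Q_j^\circ\rangle.$$
This differs from $\langle Y^\circ,Q^\circ\rangle$ by $\lesssim\Lambda^{-1/3}n$.

By (8), the inner product is a sum of $k$ independent subexponential terms of scale $O(\sigma^2)$. Bernstein's inequality bounds its deviation by $O(\sigma^2\sqrt{kP})\lesssim n/\sqrt\rho$, with failure probability $O(e^{-2P})$.

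Finally, $\|E\|_F\lesssim\sqrt{n/\rho}$, so restoring $E$ changes both inner products by $\lesssim n/\sqrt\rho$. By (6), the total error is at most $\Lambda^{-1/4}n$. ∎

### B.3 The Signal Survives

**Lemma B.5.** *With high probability, $\langle Y_{L-1},Q_{L-1}\rangle\ge2^{-L}n$ for all parameters.*

*Proof.* We first bound $\langle G_\ell,Q_\ell\rangle$. Multiply all signs in row $i$ of layer $\ell$, including its bias signs, by a fresh random sign $\epsilon_i$. This preserves the distribution of the network. It leaves $G_\ell$, $\|W_\ell\|$ and the row norms of $R_\ell$ unchanged, and it multiplies row $i$ of $Q_\ell$ by $\epsilon_i$.

Condition on the original signs, and fix a representative from Lemma B.2. The inner product becomes $\sum_i\epsilon_ic_i$, where the $c_i$ are fixed and $|c_i|\le\|(R_\ell)_i\|^2$ by (7).

The heavy rows of $R_\ell$ contribute at most $4P\theta_\ell$. The other rows satisfy $\sum c_i^2\le4\theta_\ell\|R_\ell\|_F^2$. With failure probability $O(e^{-2P})$, we therefore have
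$$|\langle G_\ell,Q_\ell\rangle|\lesssim P\theta_\ell+\sqrt{P\theta_\ell n}\lesssim\Lambda^{-1/2}n,$$
where the first step uses Hoeffding's inequality and the second uses (6).

Combining this with (7) and Lemma B.4 gives
$$\langle Y_\ell,Q_\ell\rangle\ge\tfrac12\langle Y_{\ell-1},Q_{\ell-1}\rangle-\Lambda^{-1/4}n.$$
The lemma follows, since $\langle Y_0,Q_0\rangle=n$. ∎

### B.4 The Output Layer

Fix all hidden layers so that the preceding lemmas hold. The entries of $V$ are independent and symmetric, with variance $1/n$ and magnitude at most $\sqrt{B/n}$.

Write $Y=Y_{L-1}$ and $\theta=\theta_{L-1}$. Since $L\ge3$, we have $\theta\lesssim n/k$. Let $Y'$ be $Y$ with its heavy rows replaced by zero. In both proofs below, we fix a representative from Lemma B.2.

**Lemma B.6 (The diagonal is small).** *With high probability, for all parameters,*
$$\frac{|\operatorname{tr}(VY)|}n\lesssim\Lambda^{-1/2}+\sqrt{\frac{B^3}{n^2k}}.$$

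*Proof.* The terms of $\operatorname{tr}(VY')=\sum_{r,j}V_{rj}Y'_{jr}$ are independent and centered. Their total variance is $\|Y'\|_F^2/n\lesssim1$, and each has magnitude $\lesssim\sqrt{B/k}$. By Bernstein's inequality, with failure probability $O(e^{-2P})$,
$$|\operatorname{tr}(VY')|\lesssim\sqrt B+B\sqrt{B/k}.$$

By (H2), each column of $V$ has squared norm at most $K(B+n)/n$. By Cauchy–Schwarz, the heavy rows contribute at most
$$\sqrt{K(B+n)/n}\cdot\sqrt{P\cdot4P\theta}\lesssim B\sqrt{(B+n)/k}.$$
Divide by $n$ and apply (2). ∎

**Lemma B.7 (The noise cannot be cancelled).** *With high probability, $\|VY-\alpha I\|_F\gtrsim\sqrt n$ for all parameters and all $\alpha\in[0,k^2]$.*

*Proof.* We first extract a part of $Y$ with bounded spectral norm. We then use the characteristic-function method of Esseen (1966).

*Step 1: clipping the singular values.* We have $\|Y-Y'\|_F\lesssim\sqrt{n/\rho}$, so Lemma B.5 gives $\langle Y',Q_{L-1}\rangle\ge2^{-L-1}n$. Since $\|Q_{L-1}\|\le K^L$, the singular values $\sigma_i$ of $Y'$ satisfy $\sum_i\sigma_i\gtrsim n$.

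Replace each $\sigma_i$ by $\min\{\sigma_i,1\}$. The resulting matrix is $U=Y'\Pi$ for some $\Pi$ with $\|\Pi\|\le1$. It satisfies $\|U\|\le1$ and $\|U_j\|^2\le4\theta$ for all $j$. Since $\sigma_i=\min\{\sigma_i,1\}\max\{\sigma_i,1\}$, Cauchy–Schwarz gives
$$\sum_i\sigma_i\le\|U\|_F\sqrt{n+\|Y'\|_F^2}.$$
Hence $\nu:=\|U\|_F^2/n\gtrsim1$.

*Step 2: one output neuron.* Let $v^\top$ be a row of $V$, and let $y\in\mathbb R^n$ be fixed. Condition on the entries of $v$ that multiply heavy rows of $Y$. Then $\|Y^\top v-y\|\ge\|U^\top v-y'\|$ for a fixed vector $y'$, and $U^\top v$ involves only the remaining entries.

Let $\zeta\sim\mathcal N(0,I_n)$, and define
$$\gamma=\min\Big\{n,\frac n{4B\theta}\Big\},\qquad u=\sqrt{\gamma B/n}\;U\zeta,$$
$$\psi(x)=\min\{|x|,(1-|x|)_+\},\qquad\Psi^2=\sum_j\psi(u_j)^2.$$
Then
$$\mathbb E_ve^{-\gamma\|U^\top v-y'\|^2/2}=\mathbb E_\zeta\mathbb E_ve^{\mathrm i\sqrt\gamma\langle\zeta,\,U^\top v-y'\rangle}\le\mathbb E_\zeta\prod_j\Big|\frac1B\sum_{p=1}^B\cos(w_{L,p}u_j)\Big|\le\mathbb E_\zeta e^{-\Psi^2/(3B)}.$$
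The first step is the Gaussian Fourier transform, and the second uses the independence of the entries of $v$. For the third, a factor with $|u_j|\le1$ lies in $[0,1-u_j^2/(3B)]$ because $\|w_L\|=1$. Every other factor is at most $1$ and has $\psi(u_j)=0$.

Each $u_j$ is a centered Gaussian with variance at most $1$. Since $\psi(x)=|x|$ for $|x|\le1/2$, we have $\mathbb E\psi(u_j)^2=\Omega(\mathbb Eu_j^2)$. Summing over $j$ gives $\mathbb E\Psi^2=\Omega(\gamma B\nu)$.

As a function of $\zeta$, $\Psi$ is $\sqrt{\gamma B/n}$-Lipschitz. Also $\nu n\ge\gamma\nu\gtrsim\min\{n,\rho\}\ge\sqrt\Lambda$, so both $\nu n$ and $\gamma\nu$ are large. By Gaussian concentration, $\Psi^2=\Omega(\gamma B\nu)$ except with probability $e^{-\Omega(\nu n)}$. Therefore, for an absolute constant $c>0$,
$$\mathbb Ee^{-\gamma\|Y^\top v-y\|^2/2}\le e^{-c\gamma\nu}.$$

*Step 3: all output neurons.* The $n$ rows of $V$ are independent. For fixed $\alpha$, Markov's inequality gives
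$$\Pr\big[\|VY-\alpha I\|_F^2\le c\nu n\big]\le e^{-c\gamma\nu n/2}\le e^{-3P},$$
where the last step uses $\gamma\nu n\gtrsim\min\{n^2,n\rho\}\ge\Lambda B$ from (6). A union bound over the representatives, and over a grid of spacing $k^{-10}$ for $\alpha$, completes the proof. ∎

### B.5 Proof of Theorem 4.1

Assume that Lemmas B.6 and B.7 hold. Suppose some parameters give error $\epsilon\le1/4$ on $\{0,e_1,\dots,e_n\}$.

The vector $f(e_r)-f(0)$ is the $r$-th column of $VY/\alpha$, and it is within $2\epsilon$ of $e_r$. Hence
$$\operatorname{tr}(VY)\ge\alpha n/2,\qquad\|VY-\alpha I\|_F\le2\epsilon\alpha\sqrt n.$$
The first inequality and Lemma B.6 give $\alpha\lesssim\Lambda^{-1/2}+\sqrt{B^3/(n^2k)}$. By (2), $B^3/(n^2k)\le n$, so $\alpha\le k^2$. The second inequality and Lemma B.7 now give
$$1\lesssim\epsilon\alpha\lesssim\Lambda^{-1/2}+\epsilon\sqrt{\frac{B^3}{n^2k}}.$$
For $C$ large, the combined hidden factor is at most $\sqrt\Lambda/2$. It follows that $\epsilon\ge\Lambda^{-1}\sqrt{n^2k/B^3}$, as claimed. ∎
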